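# The Limits of On-line Linear Interpolation for Smooth Functions of Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimber and Long showed that linear interpolation minimizes the worst-case sum of squared errors for on-line learning of smooth functions of one variable. We show that in two variables it is polynomially worse than the nearest neighbor algorithm, under any deterministic rule that chooses the triangles before seeing the input. We consider deterministic algorithms that commit, before each trial, to a piecewise linear function on a triangulation, all but $k$ of whose vertices are earlier inputs. For Lipschitz functions on the unit square and $3\le k\le m$, the best worst-case sum of absolute errors that they can achieve in $m$ trials is $\Theta(m^{2/3}k^{-1/6})$. Nearest neighbor achieves $\Theta(\sqrt m)$. For fixed $k\ge3$, they can keep the sum of $p$th powers of the errors bounded exactly when $p\ge3$, while $p>2$ suffices for nearest neighbor. For $p<3$ they all fail on a single function, even if it is known in advance.

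## 1 Introduction

We work in the model of on-line learning used by Kimber and Long [9]. In trial $t$, a deterministic algorithm $A$ is shown a point $x_t\in[0,1]^d$, announces a number $\hat y_t$, and is then told $f(x_t)$. For $p>0$ and $\sigma=(x_1,\dots,x_m)$, put

$$L_p(A,f,\sigma)=\sum_{t=2}^m|\hat y_t-f(x_t)|^p .$$

Let $\mathcal F^d$ be the class of functions on $[0,1]^d$ with $|f(x)-f(y)|\le|x-y|$ in the Euclidean norm. Write $L_p(A,\mathcal F,m)$ for the supremum of $L_p(A,f,\sigma)$ over $f\in\mathcal F$ and sequences of length $m$, and $L_p(A,\mathcal F)$ for the supremum over $m$ as well.

Two algorithms for $d=1$ are analyzed in [9]. One repeats the label of the nearest earlier input. The other, LININT, interpolates linearly between earlier inputs, and attains the optimal value $L_2(\mathrm{LININT},\mathcal F^1)=1$. Kimber and Long regard nearest neighbor as intuitively the weaker of the two, and they point out that their theorems are limited to one variable. We determine how much of the success of linear interpolation survives in two.

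In the plane there are many ways to interpolate linearly, so we use a generous definition. A *mesh* is a finite set of closed triangles covering $[0,1]^2$, any two of which are disjoint or meet in a common vertex or edge. A *$k$-mesh algorithm* chooses, before seeing $x_t$ (for $t\ge2$),

- a mesh, at most $k$ of whose vertices lie outside $\{x_1,\dots,x_{t-1}\}$, and
- a function $h_t$ that is affine on each triangle of the mesh.

It then predicts $h_t(x_t)$. The algorithm may rebuild its mesh from scratch on every trial, use the labels in doing so, leave out earlier inputs, and move its $k$ extra vertices. The values of $h_t$ at the vertices are arbitrary. LININT is the one-variable analogue with two extra vertices, at 0 and 1. Define

$$\mathrm{mesh}_p(k,m)=\inf_A L_p(A,\mathcal F^2,m),$$

where $A$ ranges over $k$-mesh algorithms.

Our main negative result is that, for $\epsilon\le1/(32\sqrt k)$, every $k$-mesh algorithm can be forced to make $\Omega(\epsilon^{-3}k^{-1/2})$ errors of size $\Omega(\epsilon)$. Nearest neighbor makes only $O(\epsilon^{-2})$ errors of that size. The target depends on $\epsilon$ alone, so knowing it does not help. The adversary maintains convex regions containing no inputs. Any mesh without a vertex inside such a region makes an error on a short chord of it, and cutting along short chords uses up the region very slowly.

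Our main positive result is that interpolation on a Delaunay triangulation matches this bound. Combining the two, for $3\le k\le m$ and fixed $p\ne2$,

$$\mathrm{mesh}_p(k,m)=\Theta\big(1+m^{1-p/3}k^{-p/6}\big).$$

For $p=2$ the upper bound has an additional term $O(\log m)$. For fixed $k\geq 3$ the comparison is as follows.

| | best $k$-mesh algorithm | nearest neighbor |
|---|---|---|
| sum of absolute errors | $\Theta(m^{2/3})$ | $\Theta(m^{1/2})$ |
| sum of squared errors | $\Theta(m^{1/3})$ | $O(\log m)$ |
| sum of $p$th powers bounded | if and only if $p\ge3$ | if $p>2$ |

To match the absolute error of nearest neighbor within a constant factor, a mesh algorithm needs $\Omega(m)$ vertices that are not data points.

The lower bound extends to polynomial pieces of any fixed degree and, with a suitably changed exponent, to smoother targets. We also show that for every $d\ge2$ our Delaunay algorithm has bounded loss on $\mathcal F^d$ exactly when $p\ge d+1$. We do not know whether other meshes do better when $d\ge3$, or whether a random mesh hidden from the adversary does better in the plane.

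The one-variable bounds of [9] were sharpened and extended by Long [12], Geneson and Zhou [8] and Xie [17]. For Lipschitz functions of $d$ variables, Geneson and Zhou showed that unrestricted algorithms can achieve bounded loss for $p>d$, and that the optimal loss is $\Theta(m^{1-p/d})$ for $p<d$. Doron-Arad, Mehalel and Mossel [4] also study this class. In the plane, the bound of [8] gives $\Omega(m^{1-p/2})$ for mesh algorithms. For fixed $k$ we raise this to the correct order, $m^{1-p/3}$.

Omohundro [14] advocated Delaunay interpolation for function learning. Belkin, Hsu and Mitra [1] and Liu and Yin [11] analyzed it for randomly drawn inputs. Rippa [16] proved that the planar Delaunay triangulation minimizes $\int|\nabla h|^2$ among piecewise linear interpolants on triangulations of the data. This resembles the minimum action property on which the analysis of LININT rests, and might suggest that the analysis carries over. Triangulations that depend on the labels were studied by Dyn, Levin and Rippa [6], and our lower bound covers these too. Finally, a common way to approximate a known function is to insert, repeatedly, a point of large error [7]. If any point whose error reaches a tolerance $\epsilon$ may be inserted, Theorem 4 shows that this can take $\Omega(\epsilon^{-3})$ insertions under every rule for retriangulating, although $O(\epsilon^{-2})$ vertices suffice.

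## 2 Negative results

We first construct a function that is far from affine on every segment of length $\epsilon$. Let

$$g(u_1,u_2)=2\cos u_1+\cos u_2,\qquad f_\epsilon(x)=\frac{\epsilon}{120}\,g\Big(\frac{40x}{\epsilon}\Big).$$

Then $|\nabla f_\epsilon|\le\sqrt5/3<1$ and $|f_\epsilon|\le\epsilon/40$.

**Lemma 1** *If $h$ is affine on a segment of length at least $\epsilon$, then $|h-f_\epsilon|\ge\epsilon/240$ at some point of the segment.*

**Proof:** By scaling, it suffices to show that on a segment of length at least 40, $g$ differs from each affine function by at least $1/2$ somewhere. Affine functions have vanishing second differences. So it is enough to find points $u-w,u,u+w$ of the segment with

$$|g(u-w)-2g(u)+g(u+w)|\ge2 .$$

Suppose the first coordinate varies by at least $3\pi$ along the segment. Take three points whose first coordinates are consecutive multiples of $\pi$. The first term of $g$ contributes $\pm8$ to the second difference, and the second contributes at most 4 in absolute value.

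Otherwise, the second coordinate varies by more than $40-3\pi>3\pi^2$. Take three points whose second coordinates are consecutive multiples of $\pi$, so that $|w_2|=\pi$ and $|w_1|\le1$. The second term of $g$ contributes $\pm4$, and the first contributes at most $2w_1^2\le2$ in absolute value. ∎

The next lemma finds a short chord on which the hypothesis is affine. It is a metric relative of the fact that triangulated polygons have ears [13]. We write $\mathrm{per}(K)$ for the perimeter of $K$.

**Lemma 2** *Let $K\subseteq[0,1]^2$ be a convex polygon with $\mathrm{area}(K)>\epsilon\,\mathrm{per}(K)$. If a mesh has no vertex in the interior of $K$, then one of its triangles contains points $a,b\in\partial K$ with $\epsilon\le|a-b|<2\epsilon$.*

**Proof:** Call an arc of $\partial K$ *good* if its endpoints lie in a common triangle and are at least $\epsilon$ apart.

We first show that a good arc exists. The points of $K$ within distance $\epsilon$ of $\partial K$ are covered by rectangles of width $\epsilon$ erected on the sides of $K$. Their total area is $\epsilon\,\mathrm{per}(K)$, so some $z_0\in K$ is farther than $\epsilon$ from $\partial K$. Take a triangle containing $z_0$. The segments from $z_0$ to its vertices $v_1,v_2,v_3$ meet $\partial K$ at points $a_1,a_2,a_3$ of that triangle. Each $a_i-z_0$ is a positive multiple of $v_i-z_0$, so $z_0$ is in the convex hull of the $a_i$. Hence $\max_i|a_1-a_i|\ge|a_1-z_0|>\epsilon$, which gives a good arc.

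There are finitely many triangles and they are closed, so by compactness there is a shortest good arc $\gamma$. Let $a,b$ be its endpoints, $\tau_0$ a triangle containing both, and $z=(a+b)/2$. We claim that some triangle contains $a$, $b$ and a third point $c$ of $\gamma$.

If the segment $ab$ lies in $\partial K$, then it equals $\gamma$ by minimality, and we take $c=z$.

Otherwise $z$ is interior to $K$, and $\gamma\setminus\{a,b\}=\partial K\cap W$ for an open half-plane $W$ bounded by the line $ab$. Points of $K\cap W$ accumulate at $z$, so some triangle $\tau$ contains $z$ and meets $W$. Now $\tau\cap\tau_0$ is a face of $\tau_0$ (possibly all of it) containing the midpoint of a segment $ab\subseteq\tau_0$. It therefore contains $a$ and $b$. Since $\tau$ meets $W$, it has a vertex $v\in W$. This vertex is not interior to $K$, so the segment from $z$ to $v$ meets $\partial K$ at a point $c\in W\cap\tau$. This proves the claim.

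The point $c$ divides $\gamma$ into two shorter arcs, each with its endpoints in a common triangle. Neither is good, so $|a-c|<\epsilon$ and $|c-b|<\epsilon$. Thus $|a-b|<2\epsilon$. ∎

Cutting along a short chord cannot remove much area without also shortening the perimeter.

**Lemma 3** *Let $K$ be a convex polygon and let $a,b\in\partial K$ satisfy $0<|a-b|<2\epsilon$. There is a convex polygon $K'\subseteq K$ whose interior misses the segment $ab$, such that $\Delta=\mathrm{per}(K)-\mathrm{per}(K')$ is nonnegative and*

$$\mathrm{area}(K)-\mathrm{area}(K')\le\epsilon\Delta+2\epsilon^{3/2}\sqrt\Delta .$$

**Proof:** If $ab\subseteq\partial K$, take $K'=K$. Otherwise $ab$ divides $K$ into two polygons. Put $w=|a-b|$. The length of a section of $K$ parallel to $ab$ is a concave function of its position. So, on at least one side of $ab$, every such section has length at most $w$. Obtain $K'$ by removing that side.

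Let $\eta$ be the largest distance from a removed point to the line $ab$. The area removed is at most $w\eta$. The removed boundary arc has length $w+\Delta$, and it runs from $a$ to $b$ through a point at distance $\eta$ from the line. Reflecting $b$ in the parallel line through that point gives

$$(w+\Delta)^2\ge w^2+4\eta^2 .$$

Thus $\eta^2\le w\Delta/2+\Delta^2/4$, and $\eta\le\sqrt{\epsilon\Delta}+\Delta/2$. Multiplying by $w<2\epsilon$ gives the bound. ∎

We can now describe the adversary.

**Theorem 4** *Let $Q\subseteq[0,1]^2$ be a square of side $s$, let $k\ge1$ and $0<\epsilon\le s/(32\sqrt k)$, and let the target agree with $f_\epsilon$ on $Q$. For every $k$-mesh algorithm and every positive integer*

$$m\le\frac{s^3}{1024\sqrt k\,\epsilon^3},$$

*there are inputs $x_1,\dots,x_m\in Q$ on which the algorithm errs by at least $\epsilon/240$ in each of trials $2,\dots,m$.*

**Proof:** Let $n=\lceil\sqrt{2k}\rceil\le2\sqrt k$, and divide $Q$ into $n^2$ squares of side $r=s/n\ge16\epsilon$. In each of them the adversary keeps a convex polygon, initially the whole square, whose interior contains no input. Call the polygon *live* while its area exceeds $r^2/2$. Let $x_1$ be a corner of $Q$.

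Suppose more than $k$ polygons are live before trial $t\ge2$. The mesh for this trial is determined by the past. At most $k$ of its vertices are not inputs, so some live polygon $K$ has no vertex in its interior. Moreover,

$$\mathrm{area}(K)>r^2/2>4r\epsilon\ge\epsilon\,\mathrm{per}(K).$$

Take $a,b$ from Lemma 2. The hypothesis $h_t$ is affine on $ab$, so Lemma 1 gives a point $x_t\in ab$ where its error is at least $\epsilon/240$. The adversary presents $x_t$ and replaces $K$ with the polygon $K'$ of Lemma 3. The interiors of the polygons still contain no inputs.

Consider a polygon that ceases to be live after being chosen $N$ times. Its perimeter decrements $\Delta_1,\dots,\Delta_N$ sum to at most $4r$. By Lemma 3 and the Cauchy–Schwarz inequality,

$$\frac{r^2}{2}\le\sum_{i=1}^N\Big(\epsilon\Delta_i+2\epsilon^{3/2}\sqrt{\Delta_i}\Big)\le4r\epsilon+4\sqrt{\epsilon^3rN}.$$

Since $4r\epsilon\le r^2/4$, we get $N\ge r^3/(256\epsilon^3)$.

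The adversary can continue until at least $n^2-k\ge n^2/2$ polygons have ceased to be live. The number of trials needed for this is at least

$$\frac{n^2}{2}\cdot\frac{r^3}{256\epsilon^3}=\frac{s^3}{1024\,n\epsilon^3}.$$

For the stated range of $m$ we need the count in a slightly sharper form. In Lemma 3 we showed $\eta^2\le\epsilon\Delta+\Delta^2/4$. Let $N'$ be the number of trials before the adversary stops, and sum the bound of Lemma 3 over the $D\ge n^2-k$ polygons that are no longer live. This gives $N'\ge Dr^3/(256\epsilon^3)$ as above, that is,

$$N'\ge\frac{n^2-k}{n^3}\cdot\frac{s^3}{256\epsilon^3}.$$

Write $n=\theta\sqrt k$, where $\sqrt2\le\theta\le2$. On this interval $(\theta^2-1)/\theta^3\ge1/(2\theta)\ge1/4$. Hence $N'\ge s^3/(1024\sqrt k\,\epsilon^3)\ge m$. ∎

One function defeats all mesh algorithms at once.

**Corollary 5** *There is an $f\in\mathcal F^2$ such that $\sup_\sigma L_p(A,f,\sigma)=\infty$ for every $k\geq1$, every $k$-mesh algorithm $A$ and every $0<p<3$.*

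**Proof:** For $j\ge1$, let $Q_j=[2\cdot4^{-j},3\cdot4^{-j}]\times[0,4^{-j}]$ and $\epsilon_j=4^{-j^2}$. Set $f=f_{\epsilon_j}$ on $Q_j$. For $i<j$, the squares $Q_i$ and $Q_j$ are more than $4^{-i}$ apart, while values of $f$ on them differ by at most $4^{-i}/20$. So $f$ is 1-Lipschitz on $U=\bigcup_jQ_j$, and $\inf_{y\in U}(f(y)+|x-y|)$ extends it to a member of $\mathcal F^2$.

For all large $j$, Theorem 4 applies to $Q_j$ and $\epsilon_j$. It gives a loss of at least a positive constant, depending on $k$ and $p$, times $4^{(3-p)j^2-3j}$. This tends to infinity. ∎

## 3 Positive results

In this section we show that the exponent 3 is attained. The argument works in any dimension $d$. Implied constants may depend on $d$ and $p$ only.

For $0<r\le1$, call a finite set $G\subset\mathbf R^d$ an *$r$-frame* if, for every $x\in[0,1]^d$ and unit vector $u$, some $v\in G$ satisfies

$$u\cdot(v-x)\ge r,\qquad|v-x|\le3dr .$$

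The convex hull of a frame contains the cube. The grid

$$G_n=\{-1/n,\,0,\,1/n,\dots,1+1/n\}^d$$

is an $r$-frame for $r=1/n$: move each coordinate of $x$ by between $r$ and $2r$, in the direction given by the sign of that coordinate of $u$. In the plane, $\{(-1,-1),(5,-1),(-1,5)\}$ is a 1-frame, since its convex hull contains $[-1,2]^2$ and its points are within distance 6 of every point of the unit square.

Every finite set $P$ affinely spanning $\mathbf R^d$ has a *Delaunay triangulation* (see [3]). This is a triangulation of its convex hull, with vertices in $P$, in which no simplex has a point of $P$ in the interior of its circumscribed ball.

The algorithm $\mathrm{DEL}_G$ forms a Delaunay triangulation of $G\cup\{x_1,\dots,x_{t-1}\}$, gives each vertex the label of the earlier input nearest to it, and interpolates linearly. Ties may be broken by any rule. When $d=1$, $\mathrm{DEL}_{G_1}$ is LININT. When $d=2$, $\mathrm{DEL}_G$ is a $|G|$-mesh algorithm.

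On trial $t\geq2$, take a $d$-simplex containing $x_t$, with circumcenter $c_t$ and circumradius $R_t$. Let $\lambda_v$ be the barycentric coordinates of $x_t$ in it, and put

$$H_t=R_t^2-|x_t-c_t|^2,\qquad\nu_t=\min_{i<t}|x_t-x_i| .$$

Part (a) of the next lemma is a standard extremal property of Delaunay triangulations (see [15]).

**Lemma 6** *Let $G$ be an $r$-frame and $f\in\mathcal F^d$.*

*(a) Every probability vector $\mu$ on $G\cup\{x_1,\dots,x_{t-1}\}$ with mean $x_t$ satisfies $\sum_v\mu_v|v-x_t|^2\ge H_t$, with equality for $\mu=\lambda$.*

*(b) $|\hat y_t-f(x_t)|\le2\sqrt{H_t}+\nu_t$.*

*(c) $R_t\le8d^2r$.*

**Proof:** Since $\mu$ has mean $x_t$,

$$\sum_v\mu_v|v-x_t|^2=\sum_v\mu_v|v-c_t|^2-|x_t-c_t|^2 .$$

Every $v$ has $|v-c_t|\ge R_t$, with equality at the vertices of the simplex. This proves (a).

A vertex $v$ receives the label of an input within $|v-x_t|+\nu_t$ of $v$. That label differs from $f(x_t)$ by at most $2|v-x_t|+\nu_t$. Averaging with the weights $\lambda_v$, and using (a) and the Cauchy–Schwarz inequality, proves (b).

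Finally, choose $v\in G$ with $(c_t-x_t)\cdot(v-x_t)\ge r|c_t-x_t|$ and $|v-x_t|\le3dr$. Expanding $|v-c_t|^2\ge|x_t-c_t|^2$ gives $2r|c_t-x_t|\le9d^2r^2$. Hence $R_t\le|v-c_t|\le3dr+9d^2r/2\le8d^2r$. ∎

To bound the $H_t$, we use the volume of a neighborhood of a convex hull as a potential. Passing to such a neighborhood is a device used by Dudley [5] for approximating convex bodies, and by Liu, Paes Leme and Schneider [10] for on-line search.

**Lemma 7** *Let $y_1,\dots,y_N$ lie in a ball of radius 2 in $\mathbf R^d$. Suppose that, for $t\ge2$, the distance from $y_t$ to the convex hull of $y_1,\dots,y_{t-1}$ is at least $\delta_t\in[0,1]$. Then $\sum_{t\ge2}\delta_t^{(d+1)/2}=O(1)$.*

**Proof:** Let $U_t$ be the set of points within distance 1 of the convex hull of $y_1,\dots,y_t$. These sets increase and lie in a ball of radius 3.

If $\delta_t>0$, there is a unit vector $u$ with $u\cdot(y_t-y_i)\ge\delta_t$ for all $i<t$. The cap

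$$\{z:|z-y_t|\le1,\ u\cdot(z-y_t)>1-\delta_t\}$$

lies in $U_t\setminus U_{t-1}$. It contains the interior of a cone of height $\delta_t$ and base radius $\sqrt{\delta_t}$. So its volume is $\Omega(\delta_t^{(d+1)/2})$, and summing over $t$ proves the lemma. ∎

Inversion converts empty balls into convex constraints, as in Brown's construction of Voronoi diagrams [2]. We apply it separately to groups of balls with similar centers and radii. Within a group, inversion can be carried out in $\mathbf R^d$ itself, and this gives the exponent we need.

**Lemma 8** *If $G$ is an $r$-frame, then on every input sequence $\sum_{t\ge2}H_t^{(d+1)/2}=O(r)$.*

**Proof:** For each $R$ of the form $8d^2r2^{-j}$, $j\ge1$, partition $\mathbf R^d$ into cubes of diameter $R$. Group the trials according to the value $R$ with $R<R_t\le2R$ and the cube containing $c_t$. By Lemma 6(c), every trial belongs to a group. We claim that each group contributes $O(R^{d+1})$.

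Fix a group, and translate and scale so that $R=1$ and its cube is centered at 0. Then $1<R_t\le2$, $|c_t|\le1/2$, $|x_t|\le5/2$ and $H_t\le4$ throughout the group. Each of its balls contains $\{x:|x|\le1/2\}$ in its interior. So every input of the group except possibly the last has norm greater than $1/2$.

Set the last trial aside. For the others, define $y_t=x_t/|x_t|^2$, so that $|y_t|<2$, and

$$\varphi_t(y)=(R_t^2-|c_t|^2)|y|^2+2c_t\cdot y-1 .$$

This function is convex, and its gradient has norm at most 17 where $|y|\le2$. Also,

$$\varphi_t(y_i)=\frac{R_t^2-|x_i-c_t|^2}{|x_i|^2}.$$

Thus $\varphi_t\le0$ on the convex hull of the earlier $y_i$ of the group, while $\varphi_t(y_t)\ge H_t/7$. The distance from $y_t$ to that hull is therefore at least $H_t/119$. Lemma 7 bounds the contribution of all trials of the group except the first and last, and each of these contributes at most $2^{d+1}$. Undoing the scaling proves the claim.

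The centers at scale $R$ lie within $2R$ of the unit cube, so there are $O((1+1/R)^d)$ nonempty groups at that scale. Together they contribute $O(R(1+R)^d)=O(R)$. The sum over $R$ is $O(r)$. ∎

**Theorem 9** *If $G$ is an $r$-frame and $0<p\le d+1$, then*

$$L_p(\mathrm{DEL}_G,\mathcal F^d,m)=O\Big(r^{p/(d+1)}m^{1-p/(d+1)}+\sum_{i=1}^mi^{-p/d}\Big).$$

*If $p\ge d+1$, then $L_p(\mathrm{DEL}_G,\mathcal F^d)=O(1)$.*

**Proof:** Suppose that $i\ge1$ trials have $\nu_t\ge\eta>0$, so that $\eta\le\sqrt d$. Their inputs are pairwise at least $\eta$ apart. The cube can be divided into $(\lfloor\sqrt d/\eta\rfloor+1)^d\le(2\sqrt d/\eta)^d$ cubes of diameter less than $\eta$, so $\eta\le2\sqrt d\,i^{-1/d}$. Therefore

$$\sum_{t=2}^m\nu_t^p=O\Big(\sum_{i=1}^mi^{-p/d}\Big).\tag{1}$$

By Lemma 8 and Hölder's inequality, $\sum_tH_t^{p/2}=O(r^{p/(d+1)}m^{1-p/(d+1)})$. Lemma 6(b) gives the first assertion.

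For $p=d+1$ the bound is $O(1)$. Each prediction is an average of labels, so no error exceeds $\sqrt d$, and the assertion for larger $p$ follows. ∎

Nearest neighbor errs by at most $\nu_t$ on trial $t$, so (1) also gives the upper bounds for it that were quoted in the introduction. Corollary 5 and Theorem 9, applied with the three-point frame, yield the following.

**Corollary 10** *For each $k\ge3$, some $k$-mesh algorithm has $L_p(A,\mathcal F^2)<\infty$ if and only if $p\ge3$.*

## 4 Bounds in terms of the number of trials

We next determine how fast the loss grows, and how much the extra vertices help.

**Theorem 11** *Fix $p>0$. If $p\ne2$, then uniformly for $3\le k\le m$,*

$$\mathrm{mesh}_p(k,m)=\Theta\big(1+m^{1-p/3}k^{-p/6}\big).$$

*In the same range, $\mathrm{mesh}_2(k,m)$ is $\Omega((m/k)^{1/3})$ and $O((m/k)^{1/3}+\log m)$.*

**Proof:** Let $\epsilon=(m\sqrt k)^{-1/3}/32$. Since $k\le m$, we have $\epsilon\le1/(32\sqrt k)$. Also $1/(1024\sqrt k\,\epsilon^3)=32m$. Theorem 4, applied to the unit square, gives

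$$\mathrm{mesh}_p(k,m)\ge(m-1)\Big(\frac{1}{7680\,(m\sqrt k)^{1/3}}\Big)^p=\Omega\big(m^{1-p/3}k^{-p/6}\big).$$

A lower bound of 1 follows by starting with the inputs $(0,0)$ and $(1,0)$, and taking as target either the first coordinate or its negative.

For the upper bound, use the three-point frame if $k<16$, and $G_n$ with $n=\lfloor\sqrt k\rfloor-3$ otherwise. In both cases we have an $r$-frame with at most $k$ points and $r\le5/\sqrt k$. For $p\ge3$, Theorem 9 gives $O(1)$. For $p<3$ it gives

$$O\Big(m^{1-p/3}k^{-p/6}+\sum_{i=1}^mi^{-p/2}\Big).$$

The sum is $O(1)$ if $p>2$ and $O(\log m)$ if $p=2$. If $p<2$ it is $O(m^{1-p/2})$, which the first term absorbs because $k\le m$. ∎

## 5 More general pieces and targets

The geometric part of Theorem 4 makes no use of linearity. Define a *$k$-mesh algorithm of degree $q$* by requiring only that $h_t$ agree on each closed triangle with a polynomial of degree at most $q$. Let $\mathcal C_j$ be the class of smooth functions on $[0,1]^2$ whose partial derivatives of orders $0,\dots,j$ are all at most 1 in absolute value.

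**Theorem 12** *For all integers $j,k,q\ge1$ and all $0<p<3/j$, every $k$-mesh algorithm $A$ of degree $q$ has $L_p(A,\mathcal C_j)=\infty$.*

**Proof:** If $g$ agreed with a polynomial on some segment, then by analyticity it would do so on the whole line. Being bounded, it would be constant there, contrary to Lemma 1.

So on each unit segment, the uniform distance from $g$ to the polynomials of degree at most $q$ is positive. This distance depends continuously on the starting point and direction of the segment. Since $g$ is periodic, it has a positive minimum $\gamma_q$.

For $\epsilon\le1$, the function $\epsilon^jg(x/\epsilon)/3$ belongs to $\mathcal C_j$. On each segment of length at least $\epsilon$, it differs somewhere by at least $\gamma_q\epsilon^j/3$ from any polynomial of degree at most $q$. Use this fact in place of Lemma 1 in the proof of Theorem 4, with $s=1$. For small $\epsilon$, the loss is at least a positive constant times $\epsilon^{jp-3}$, which is unbounded as $\epsilon\to0$. ∎

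## 6 More than two variables

When $d=1$, LININT has bounded loss for every $p>1$ [9], so the exponent $d+1$ in Theorem 9 is not the threshold. We show that it is the threshold for $\mathrm{DEL}_{G_1}$ whenever $d\ge2$. The inputs will arrive in thin staggered layers, each of which hides the one beneath it.

Write points as $x=(x',x^{(d)})$ with $x'\in\mathbf R^{d-1}$, and let $e_1,\dots,e_d$ be the coordinate vectors. Fix an even integer $M\ge8$, and put $\epsilon=1/(4M)$ and $\delta=4\epsilon^2$. Let

$$S_0=(2\epsilon\mathbf Z)^{d-1}\cap[0,1]^{d-1},\qquad S_1=(S_0+\epsilon e_1)\cap[0,1]^{d-1}.$$

First present the *ceiling* $S_1\times\{1/2\}$. Then, for $j=0,\dots,M^2/2$, present *layer $j$*, which is $S_{j\bmod2}\times\{j\delta\}$. The layers have heights in $[0,1/8]$. Call a point of an odd layer a *test point* if its first coordinate is in $[1/4,3/4]$. There are at most $3^{d-1}M^{d+1}$ inputs, and at least $M^{d+1}/4$ of them are test points.

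**Lemma 13** *At each test point, the barycentric coordinates used by $\mathrm{DEL}_{G_1}$ put weight at least $1/2$ on the even layers.*

**Proof:** Let $x=x_t$ be a test point. Put $D=1/2-x^{(d)}\in[3/8,1/2]$ and $\alpha=\epsilon^2+\delta D$. Then $3\epsilon^2/2\le\delta D\le2\epsilon^2$ and $\alpha\le3\epsilon^2$.

Give weight $\delta/(D+\delta)$ to the ceiling point $x+De_d$, and divide the rest equally between the earlier inputs $x\pm\epsilon e_1-\delta e_d$. The mean is $x$, and the mean squared distance to $x$ is $D\epsilon^2/(D+\delta)+\delta D\le\alpha$. By Lemma 6(a), $H_t\le\alpha$.

Call the points of $G_1$ and of the ceiling *far*. They are at distance at least $1/4$ from $x$, so their total weight $w$ under $\lambda$ is at most $16\alpha\le3/M^2$.

For a point $v$, write $z=x^{(d)}-v^{(d)}$ and

$$\psi(v)=|v-x|^2+Dz=|v'-x'|^2+z(z+D).$$

Since $\lambda$ has mean $x$, we have $\sum_v\lambda_v\psi(v)=H_t\le\alpha$. We bound $\psi$ below on each kind of vertex.

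- On the ceiling, $z=-D$, so $\psi\ge0$.
- On $G_1$, $\psi\ge1/16-D^2/4\ge0$.
- On an even layer, $|v'-x'|\ge\epsilon$ and $z\ge\delta$, so $\psi\ge\alpha$.
- On the layer of $x$, $\psi\ge4\epsilon^2$. On an earlier odd layer, $\psi\ge2\delta D$. Both bounds are at least $\alpha+\epsilon^2/2$.

If $w'$ is the weight on odd layers, then $\alpha\ge(1-w)\alpha+w'\epsilon^2/2$. Hence $w'\le6w$, and $w+w'\le21/M^2<1/2$. ∎

**Theorem 14** *Let $d\ge2$. For $0<p<d+1$,*

$$L_p(\mathrm{DEL}_{G_1},\mathcal F^d,m)=\Theta\big(m^{1-p/(d+1)}\big)$$

*as $m\to\infty$. Consequently, $L_p(\mathrm{DEL}_{G_1},\mathcal F^d)$ is finite exactly when $p\ge d+1$.*

**Proof:** The upper bounds follow from Theorem 9, since $i^{-p/d}\le i^{-p/(d+1)}$.

For the lower bound, take the largest even $M$ with $3^{d-1}M^{d+1}\le m$, which is at least 8 for large $m$. Use the sequence above, padded arbitrarily to length $m$. Let $f(x)$ be the distance from the first coordinate of $x$ to $2\epsilon\mathbf Z$. This function belongs to $\mathcal F^d$ and takes values in $[0,\epsilon]$. It is 0 on even layers and $\epsilon$ on odd layers.

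By Lemma 13, the prediction at each test point is at most $\epsilon/2$. The loss is therefore at least

$$\frac{M^{d+1}}4\Big(\frac1{8M}\Big)^p=\Omega\big(m^{1-p/(d+1)}\big).\qquad∎$$
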